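\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Recovering Gaussian Variance Biclusters\\ with Randomly Started Alternating K-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating $k$-means is a biclustering heuristic that has been observed to find biclusters differing from their background only in variance. We determine its limiting output when it starts from $K$ random labels, discards labels that become empty, and caps each inner loop at $n^{o(1)}$ steps. The data are an $n\times m$ matrix, $m\asymp n$, of independent Gaussian entries with a common mean. On $k$ diagonal blocks of linear size the variance is lower by order $n^{-\alpha}$, and $k$ and $K$ are fixed. For every $0\le\alpha<1/2$, we prove that with probability tending to one the algorithm stops after a bounded number of phases and splits no true bicluster, although it may merge some. If $k=2$, one run recovers both biclusters exactly. For any $k$ and any $K\ge k$, a bounded number of restarts recovers all biclusters, and their number, with any prescribed confidence. No method can do this when $\alpha\ge1/2$. When $1/(1-2\alpha)$ is not an integer, we give the limit law of the output explicitly and show that the limiting success probability of a single run tends to one as $K$ grows. The proof rests on a comparison between adaptive queries to a Gaussian matrix and its entrywise square, and queries to two independent Gaussian matrices.
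\end{abstract}

\section{Introduction}\label{sec:intro}
When data come as a matrix, a group of rows is often coherent only on its own group of columns. Finding such pairs of groups is called biclustering. The task goes back to \citet{hartigan} and is common in gene expression analysis \citep{cheng} and text mining \citep{dhillon}. Most statistical guarantees, such as those of \citet{flynn}, concern biclusters with different means, although differences in variance also matter in practice \citep{chen}.

\citet{fraiman} proposed alternating $k$-means for finding block-diagonal biclusters. They proved that a global minimizer of their empirical risk has asymptotically optimal risk. This does not say what the algorithm returns, or whether its output is related to the true biclusters. Their experiments leave three things to explain. First, the algorithm recovered blocks with equal means and different variances almost perfectly, while the four competing methods failed. Second, it can produce empty clusters, which they treat as a failure requiring a restart. Third, the number of biclusters has to be supplied, and their elbow heuristic does not always reveal it. We show that, from a random start, a single mechanism accounts for the first two and can be used to solve the third.

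Earlier analyses of iterative clustering methods fall into three groups:
\begin{enumerate}
\item Hard-assignment methods are well understood once the start is correlated with the truth \citep{lu,gao,wang}. Without such a start, Lloyd's algorithm can fail completely in high dimension \citep{lederman}.
\item Random starts have been analyzed for two classes, using soft updates \citep{wu,li} or fresh data at every step \citep{feldman}. The benefit of fitting surplus parameters is known for EM on Gaussian mixtures \citep{dasgupta,xu}.
\item Closest in method is the work of \citet{goel}, who proved that majority dynamics with two opinions reaches unanimity on random graphs of any polynomial degree. We take three ideas from them: grouping by label histories, comparing with an exactly symmetric idealized process, and following the linear response to the initial imbalance. Their graphs have no planted classes, and their comparison relies on enumerating graphs with given degrees. It does not apply to an update that involves squared entries together with centers fitted to the same entries.
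\end{enumerate}

For the Gaussian model and the randomly started, capped algorithm of Section \ref{sec:result}, our contributions are the following:
\begin{enumerate}
\item We prove that the output is a random coarsening of the true biclustering, determined asymptotically by the initial labels alone. This holds for any fixed number of biclusters and for every exponent $\alpha\ge0$ at which exact recovery is possible. No sample splitting or spectral step is used.
\item We show that surplus labels die out, so an upper bound on the number of biclusters is enough. Outside a discrete set of exponents we compute the limiting success probability. It tends to one as the number of labels grows, and it can be arbitrarily small when the correct number is used.
\item We prove a comparison lemma for adaptive queries to a Gaussian matrix and its entrywise square. It is accurate enough to follow a discontinuous iteration at the scale $n^{-1/2}$ of a random start.
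\end{enumerate}

Section \ref{sec:result} gives the model and the theorems. Section \ref{sec:comparison} proves the comparison lemma, and Section \ref{sec:proof} uses it to prove the recovery result. Section \ref{sec:labels} treats the choice of the number of labels and the lower bound. Section \ref{sec:discussion} discusses what remains open.

\section{Problem Formulation and Recovery Result}\label{sec:result}
Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. The rows of an $n\times m$ matrix $\mathbf X$ are divided into unknown classes $U_1,\dots,U_k$, and its columns into unknown classes $V_1,\dots,V_k$. As $n\to\infty$, we assume that $m/n\to\rho\in(0,\infty)$, $|U_a|/n\to p_a>0$ and $|V_a|/m\to q_a>0$. For $i\in U_a$ and $l\in V_b$,
\begin{equation}\label{eq:model}
X_{il}=\sigma_{ab}Z_{il},\qquad \sigma_{ab}^2=1-\beta_an^{-\alpha}\mathbf 1\{a=b\},
\end{equation}
where the $Z_{il}$ are independent standard Gaussians. The constants $\alpha\ge0$ and $\beta_a>0$ are fixed, with $\beta_a<1$ if $\alpha=0$. A common shift or rescaling of the entries would not affect the algorithm. After rescaling and exchanging the column classes, Simulation 2 of \citet{fraiman} is the case $k=2$, $\alpha=0$.

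Let $J_j$ and $I_j$ be the \emph{groups} of rows and columns that currently carry label $j$. Let $X_i(I_j)$ be row $i$ restricted to $I_j$. The dimensionality-normalized norm on $\mathbb R^{I_j}$ is $\|x\|_{dn}^2=\|x\|_2^2/|I_j|$. We study Algorithm \ref{alg} with a fixed number $K\ge2$ of labels and any cap $1\le R\le n^{o(1)}$, such as a constant or a power of $\log n$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Give every row and column an independent uniform label in $[K]$.
\item (Row phase) Repeat the following until the labels stop changing, at most $R$ times.
\begin{enumerate}
\item For each $j$ with $J_j$ and $I_j$ nonempty, set $c_j=|J_j|^{-1}\sum_{i\in J_j}X_i(I_j)$.
\item Among these $j$, give each row $i$ the label minimizing $d_{ij}=\|X_i(I_j)-c_j\|_{dn}^2$. Break ties by the smallest label.
\end{enumerate}
\item (Column phase) Do the same with rows and columns exchanged.
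\item Alternate steps 2 and 3. The row phases are numbered $1,3,\dots$ and the column phases $2,4,\dots$
\end{enumerate}
\caption{Alternating $k$-means from random labels}\label{alg}
\end{algorithm}

The updates are those of \citet{fraiman}. Their version starts from separate $k$-means partitions, which it also keeps as a candidate output. It has no cap, and it restarts when a group becomes empty, whereas Algorithm \ref{alg} continues without that label.

For $\alpha<1/2$, let
\[
T=\left\lfloor\frac1{1-2\alpha}\right\rfloor .
\]
Call $\alpha$ \emph{critical} if $1/(1-2\alpha)$ is an integer, that is, if $\alpha\in\{0,\frac14,\frac13,\frac38,\dots\}$. Put $B=\diag(\beta_1,\dots,\beta_k)$. Let $\Pi_t=\diag(p)-pp^\top$ for odd $t$ and $\Pi_t=\diag(q)-qq^\top$ for even $t$, and define
\[
\Sigma_1=B\Pi_0B,\qquad \Sigma_{t+1}=B\Pi_t\Sigma_t\Pi_tB .
\]
The main result describes the output of one run.

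\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg} on the model \eqref{eq:model} with $0\le\alpha<1/2$. There is a map $\pi_n:[k]\to[K]$, random only through the initial column labels, with the following properties.
\begin{enumerate}
\item With probability tending to one, after phase $T+2$ and after every later phase, all rows in $U_a$ and all columns in $V_a$ have label $\pi_n(a)$, for every $a$.
\item The map $\pi_n$ converges in law to a random map $\pi$. The probability $P_K$ that $\pi$ is injective is positive if $K\ge k$, and equals one if $k=2$.
\item If $\alpha$ is not critical, then $\pi$ has the law of
\[
a\longmapsto\argmax_{1\le j\le K}G_j(a),\qquad G_1,\dots,G_K\ \text{independent}\ \mathcal N(0,\Sigma_{T+1}).
\]
\end{enumerate}
\end{theorem}

Thus $P_K$ is the limiting probability of \emph{exact recovery}, meaning that the nonempty pairs $(J_j,I_j)$ are exactly the pairs $(U_a,V_a)$. The next theorem draws the consequences. In parts 2 and 3, the limit $n\to\infty$ has already been taken.

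\begin{theorem}\label{thm:labels}
Consider the same model and algorithm, with $\alpha<1/2$ in parts 1--3.
\begin{enumerate}
\item Let $K\ge k$. Make $N$ independently started runs on the same matrix, and keep one with the most surviving labels. The probability of exact recovery tends to $1-(1-P_K)^N$.
\item If $\alpha$ is not critical, then $P_K\to1$ as $K\to\infty$.
\item Let $p_a=q_a=1/k$ and $\beta_1>\dots>\beta_k$, and fix $K$. As $\alpha\uparrow1/2$ through noncritical values, the probability that $\pi(1)\ne\pi(2)=\dots=\pi(k)$ tends to one. In particular, $P_k\to0$ if $k\ge3$.
\item If $\alpha\ge1/2$ and the classes are uniformly random subject to their sizes, then every estimator achieves exact recovery with probability tending to zero.
\end{enumerate}
\end{theorem}

In the proofs, $c$ and $C$ denote positive constants, and $n^{o(1)}$ denotes a deterministic bound. An event is \emph{negligible} if its probability is at most $\exp(-n^c)$ for some $c>0$ and all large $n$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\{|Y|>n^\delta y\}$ is negligible for every $\delta>0$. The standard bounds $\|Z\|_{op},\|\mathbf X\|_{op}\le C\sqrt n$ hold outside a negligible event. A \emph{line} is a row or a column. Finally,
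\[
W_{il}=(Z_{il}^2-1)/\sqrt2 .
\]

\section{A Gaussian Comparison for Adaptive Queries}\label{sec:comparison}
The algorithm sees the data only through linear functions of $Z$ and of $W$. Although $W$ is a function of $Z$, we show that it can be replaced by an independent Gaussian matrix plus a small drift.

A \emph{protocol} proceeds in rounds. Each query may depend on earlier answers and on auxiliary randomness independent of $Z$. There are two kinds of rounds:
\begin{enumerate}
\item In a \emph{linear round}, the protocol chooses an integer vector $x$ and receives $Zx$ or $Z^\top x$. There are at most $n^{o(1)}$ such rounds.
\item In a \emph{quadratic round}, it chooses a partition of the columns into sets of size at least $cn$, refining its earlier column partitions. It receives the sum of each row of $W$ over each set. It may instead do this with rows and columns exchanged. There are boundedly many such rounds.
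\end{enumerate}
View matrices as vectors indexed by entries $e=(i,l)$. At any moment, the answers amount to the orthogonal projections $P_EW$ and $P_{E'}Z$ onto the spans $E$ and $E'$ of the queried functionals. The \emph{leverages} $\tau_e$ and $\tau'_e$ are the diagonal entries of $P_E$ and $P_{E'}$. They sum to $\dim E\le Cn$ and $\dim E'\le n^{1+o(1)}$. Set
\[
\theta'=P_{E'}Z,\qquad \Psi_e=({\theta'_e}^2-\tau'_e)/\sqrt2 .
\]
In each quadratic round, project the current $\Psi$ onto the orthogonal complement of the old $E$ in the new $E$. The \emph{drift} $\Xi$ is the sum of these projections. If $\|Z\|_{op}\le C\sqrt n$, then
\begin{equation}\label{eq:drift}
\|\theta'\|_2^2\le n^{1+o(1)},\qquad \sum_e|\Xi_e|\le n^{1+o(1)}.
\end{equation}
The second bound follows from the first, because $P_E$ is a signed sum of at most three averaging operators.

Let $\PP$ be the true law. Let $\QQ$ be the law under which the quadratic rounds are answered from $\widetilde W+\Xi$ instead of $W$, where $\widetilde W$ is an independent standard Gaussian matrix.

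\begin{lemma}\label{lem:compare}
Let $\mathcal B$ be an event determined by the auxiliary randomness and the answers, on which $\max_e\tau'_e\le1/4$ at the end of the protocol. If $\mathcal B$ is negligible under $\QQ$, then it is negligible under $\PP$. This is uniform over protocols and events obeying the same bounds.
\end{lemma}

\begin{proof}
We may add the first bound in \eqref{eq:drift} to $\mathcal B$, and stop the protocol if it fails.

\emph{Step 1: coordinates.} In a round that reveals row sums, the new part of $E$ is a tensor product. Its first factor consists of the vectors that sum to zero on each set of the current row partition. On each set we use the orthonormal basis $(1,\dots,1,-s,0,\dots,0)/\sqrt{s(s+1)}$, with $s$ leading ones. If there is no row partition yet, the factor is $\mathbb R^n$ and we use the standard basis. The second factor has bounded dimension, and its unit vectors have entries $O(n^{-1/2})$. Column sums are treated in the same way. This gives an orthonormal basis $N_1,N_2,\dots$ of $E$, in order of appearance, with
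\[
\|N_r\|_\infty\le\frac C{\sqrt n},\qquad \|N_r\|_1\le C\sqrt n,\qquad \sum_r|N_{r,e}|\le\frac{C\log n}{\sqrt n},\qquad \tau_e=\sum_rN_{r,e}^2\le\frac Cn .
\]
Let $u_r$ be the answer in direction $N_r$ minus $\langle N_r,\Xi\rangle$. Under $\QQ$, the $u_r$ are independent standard Gaussians, independent of $Z$. Let $\chi$ clip its argument to $[-\log n,\log n]$, and put
\[
\theta=\sum_r\chi(u_r)N_r,\qquad f_*(u)=\frac{e^{-\chi(u)u+\chi(u)^2/2}}{\sqrt{2\pi}}=\frac{e^{-u^2/2+(|u|-\log n)_+^2/2}}{\sqrt{2\pi}} .
\]
Then $\|\theta\|_\infty\le n^{-1/2+o(1)}$ always, and $\int f_*=1+O(n^{-10})$. Define $\QQ_*$ like $\QQ$, but with the $u_r$ drawn from the normalized $f_*$. Under $\QQ_*$, the expectation of $\exp\sum_r(|u_r|-\log n)_+$ is bounded. Splitting according to whether this sum exceeds $n^\delta$ gives
\[
\QQ_*(\mathcal B)\le Ce^{-n^\delta}+e^{n^{2\delta}}\QQ(\mathcal B).
\]
Taking $\delta$ small shows that $\mathcal B$ is negligible under $\QQ_*$.

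\emph{Step 2: a density bound.} Fix the auxiliary randomness and one of the countably many query sequences with $\max\tau'_e\le1/4$. The protocol follows this sequence exactly when $(P_EW,P_{E'}Z)$ lies in a certain set, where $E$ and $E'$ are now fixed. The change of variables from this pair to $(u,\theta')$ is a shear, so it preserves volume. We bound the $\PP$-density $f$ at a given point, treating the corresponding $\theta$ and $\theta'$ as constants.

Tilt the law of $Z$ by $\exp(\langle\theta,W\rangle+\langle\theta',Z\rangle)$. The entries remain independent Gaussians, with variances $v_e=(1-\sqrt2\theta_e)^{-1}$. The logarithm of the normalizing constant for entry $e$ is
\[
\Lambda_e=-\frac{\theta_e}{\sqrt2}+\frac{\log v_e}2+\frac{v_e{\theta'_e}^2}2
=\frac{\theta_e^2+{\theta'_e}^2}2+\frac{\sqrt2\,\theta_e^3}3+\frac{\theta_e{\theta'_e}^2}{\sqrt2}+O\big(\theta_e^4+\theta_e^2{\theta'_e}^2\big).
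\]
The tilt is a function of $(P_EW,P_{E'}Z)$. Hence, if $f^{\rm tilt}$ is the tilted density of this pair,
\begin{equation}\label{eq:tilt}
f\le\exp\Big(-\sum_r\chi(u_r)u_r-\langle\theta,\Xi\rangle-\|\theta'\|_2^2+\sum_e\Lambda_e\Big)\,\|f^{\rm tilt}\|_\infty .
\end{equation}
We bound the last factor by Fourier inversion. At $(\xi_e,\xi'_e)$, the tilted characteristic function of $(W_e,Z_e)$ has modulus
\[
(1+2v_e^2\xi_e^2)^{-1/4}\exp\Big(-\frac{b_e}2\big(\xi'_e+\sqrt2v_e\theta'_e\xi_e\big)^2\Big),\qquad b_e=\frac{v_e}{1+2v_e^2\xi_e^2}.
\]
The compression of $\diag(b_e)$ to $E'$ has determinant at least $\prod_eb_e^{\tau'_e}$, by concavity of the logarithm applied to each eigenvector. Integrating over $\xi'\in E'$ therefore leaves at most
\[
(2\pi)^{\dim E'/2}\prod_ev_e^{-\tau'_e/2}\int_E\prod_e(1+2v_e^2\xi_e^2)^{-(1-2\tau'_e)/4}\,d\xi .
\]
The geometric Brascamp--Lieb inequality \citep{ball} states that, for nonnegative integrable functions $f_e$,
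\[
\int_E\prod_{e:\tau_e>0}f_e\big(\xi_e/\sqrt{\tau_e}\big)^{\tau_e}d\xi\le\prod_{e:\tau_e>0}\Big(\int_{\mathbb R}f_e\Big)^{\tau_e}.
\]
Its use on the Fourier side to bound marginal densities follows \citet{ball} and \citet{livshyts}. We take $f_e(z)=(1+2v_e^2\tau_ez^2)^{-(1-2\tau'_e)/(4\tau_e)}$. Since $\int(1+z^2)^{-s}dz=\sqrt{\pi/s}\,(1+O(1/s))$ for large $s$, we have $\int f_e=\sqrt{2\pi}\,v_e^{-1}e^{O(\tau_e+\tau'_e)}$. Thus
\[
\|f^{\rm tilt}\|_\infty\le(2\pi)^{-(\dim E+\dim E')/2}\prod_ev_e^{-\tau_e-\tau'_e/2}\,e^{O(\tau_e^2+\tau_e\tau'_e)} .
\]
Insert this in \eqref{eq:tilt} and use $\log v_e=\sqrt2\theta_e+O(\theta_e^2)$. The error terms total
\[
O\Big(\sum_e(\theta_e^2+\tau_e)(\theta_e^2+{\theta'_e}^2+\tau_e+\tau'_e)\Big)\le n^{o(1)} .
\]
So on $\mathcal B$, the likelihood ratio of the answers satisfies
\begin{equation}\label{eq:lr}
\frac{d\PP}{d\QQ_*}\le e^{M+n^{o(1)}},\qquad M=\frac{\sqrt2}3\sum_e(\theta_e^3-3\tau_e\theta_e)+\langle\theta,\Psi-\Xi\rangle .
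\end{equation}

\emph{Step 3: the exponent.} We follow $M$ as the protocol runs under $\QQ_*$. Revealing $u_r$, with $x=\chi(u_r)$, changes the cubic sum by
\[
3x\sum_e(\theta_e^2-\tau_e)N_{r,e}+3(x^2-1)\sum_e\theta_eN_{r,e}^2+(x^3-3x)\sum_eN_{r,e}^3 .
\]
There are $O(n)$ such increments. Each has size at most $n^{-1/2+o(1)}$ and conditional mean $O(n^{-9})$.

By the definition of $\Xi$, a quadratic round does not change $\langle\theta,\Psi-\Xi\rangle$. A linear round changes it by
\[
\sqrt2\sum_e\theta_e\theta'_e\zeta_e+\frac1{\sqrt2}\sum_e\theta_e(\zeta_e^2-\EE\zeta_e^2),
\]
where $\zeta$ is conditionally standard Gaussian on a space of dimension $O(n)$. The linear form has norm at most $n^{o(1)}$. The centered quadratic form has $O(n)$ eigenvalues, each of size at most $n^{-1/2+o(1)}$. Twice this increment therefore has conditional exponential moment at most $\exp(n^{o(1)})$.

Applying Hoeffding's lemma to the cubic increments and conditioning successively, we get $\EE_{\QQ_*}e^{2M}\le\exp(n^{o(1)})$. By \eqref{eq:lr} and Cauchy--Schwarz, $\PP(\mathcal B)\le\exp(n^{o(1)})\,\QQ_*(\mathcal B)^{1/2}$.
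\end{proof}

\section{Proof of the Recovery Result}\label{sec:proof}
Put $\lambda=n^{1/2-\alpha}$ and $\eta_t=\lambda^t/\sqrt n$. Then $\eta_T\le1$, with equality exactly when $\alpha$ is critical, and $\eta_{T+1}$ is a positive power of $n$. We will show that the association between labels and classes has order $\eta_t$ after phase $t\le T$, and that it overwhelms the noise in phase $T+1$.

\subsection{Signal, Noise and Centers}
\emph{Time} $t$ is the end of phase $t$, and time $0$ is the start. \emph{Side} $t$ means the rows if $t$ is odd and the columns if $t$ is even. We write formulas for a row phase. For a column phase, transpose them and keep $n$ as the normalization.

Let $w^t_a$ be the proportion of class $a$ on side $t$. Let $1/K+x^t_{aj}$ be the fraction of that class with label $j$ at time $t$. The share of class $a$ in group $j$, and the signal it creates for the next phase, are
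\begin{equation}\label{eq:signal}
\phi^t_{aj}=\frac{w^t_a(1/K+x^t_{aj})}{\sum_bw^t_b(1/K+x^t_{bj})},\qquad s^{t+1}_{aj}=\lambda\beta_a(\phi^t_{aj}-w^t_a).
\end{equation}
For $i\in U_a$ in phase $t$, expanding the square in $d_{ij}$ gives
\begin{equation}\label{eq:score}
\sqrt n\,(1-d_{ij})-\lambda\beta_aw^{t-1}_a=s^t_{aj}-\frac{\sqrt{2n}}{|I_j|}\sum_b\sigma_{ab}^2\sum_{l\in I_j\cap V_b}W_{il}+\Delta_{ij}(J),
\end{equation}
where $\Delta_{ij}(J)=\sqrt n\,(2\langle X_i(I_j),c_j\rangle-\|c_j\|_2^2)/|I_j|$. Row $i$ takes the label maximizing this \emph{score}. Within a phase, only $\Delta$ changes, through the current row partition $J$.

Let $\Gamma_j$ be the Gram matrix of the vectors $X_i(I_j)$, and put $z_i(J)=n^{-3/2}\sum_j|(\Gamma_j\mathbf 1_{J_j})_i|$. Suppose that $\|\mathbf X\|_{op}\le C\sqrt n$ and that the groups in use have size at least $cn$. Then $\|\Gamma_j\|_{op}\le Cn$ and $\|c_j\|_2\le C$. Consequently, if $J$ and $J'$ differ in $f$ rows,
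\begin{equation}\label{eq:centers}
|\Delta_{ij}(J)|\le C\big(z_i(J)+n^{-1/2}\big),\qquad \|z(J)\|_2\le C,\qquad \|z(J)-z(J')\|_2^2\le Cf/n .
\end{equation}

\subsection{A Gaussian Recursion}
The \emph{cells} of time $t\ge0$ partition side $t$ according to the class and the labels at the nonnegative times $t,t-2,\dots$ The cells of times $-1$ and $-2$ are the row classes and the column classes. Each cell $D$ splits two phases later into cells $D_1,\dots,D_K$.

A \emph{state} $\Theta_t$ consists of numbers $\nu_A>0$ and $\omega_{AD}=\omega_{DA}$, indexed by the cells $A$ of time $t$ and $D$ of time $t-1$. They will represent normalized cell sizes and block sums. For a class $D$, put $\nu_D=|D|/n$.

Given states and signals, we define a \emph{model line} of class $a$, driven by a vector $g$ of independent standard Gaussians. It starts in a cell $A_0$ of time $-1$ or $0$, with $y_D=\sqrt{\nu_D}\,g_D$ for each class $D$ on the other side. Suppose that it is in cell $A$ at time $t-2$. For each cell $D$ of time $t-3$, put $r_j=\nu_{D_j}/\sum_{j'}\nu_{D_{j'}}$ and
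\begin{equation}\label{eq:recursion}
y_{D_j}=r_jy_D+\frac{\omega_{AD_j}-r_j\sum_{j'}\omega_{AD_{j'}}}{\nu_A}+\xi_{D_j},\qquad
\xi_{D_j}=\sqrt{\nu_{D_j}}\,g_{D_j}-r_j\sum_{j'}\sqrt{\nu_{D_{j'}}}\,g_{D_{j'}} .
\end{equation}
At time $t$, the line takes the label maximizing $s^t_{aj}+h_j$, where
\begin{equation}\label{eq:field}
h_j=-\sqrt2\,\frac{\sum_D\sigma^2_{a,b(D)}\,y_{D_j}}{\sum_D\nu_{D_j}}
\end{equation}
and $b(D)$ is the class of $D$. For a cell $A'\subset A_0$ of time $t$ and a cell $D'$ of time $t-1$, set
\[
\nu_{A'}=\nu_{A_0}\PP(\text{the line reaches }A'),\qquad
\omega_{A'D'}=\nu_{A_0}\EE\big[y_{D'}\mathbf 1\{\text{the line reaches }A'\}\big].
\]
This defines a new state $F_t(\Theta_0,\dots,\Theta_{t-1};s^1,\dots,s^t)$.

The \emph{reference states} $\bar\Theta_t$ are obtained by iterating with zero signals, starting from $\omega=0$ and $\nu_A=|V_b|/(Kn)$ for $A\subset V_b$. They use the exact variances and class sizes, so they depend on $n$. They are invariant under permutations of the labels. For $s\in\mathbb R^K$, let $\psi_{t,a}(s)\in\mathbb R^K$ be the law of the label at time $t$ of a model line of class $a$, using the reference states, zero signals before time $t$, and signal $s$ at time $t$. For columns, the initial label is uniform.

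\begin{lemma}\label{lem:recursion}
The map $F_t$ has positive $\nu$-coordinates and is smooth in the states, signals, class sizes and variances. The function $\psi_{t,a}$ converges, with its derivatives and uniformly on compact sets, to a positive real-analytic function $\psi^\infty_{t,a}$. Moreover $\psi_{t,a}(0)=\mathbf 1/K$ exactly, and the derivative of $\psi^\infty_{t,a}$ at zero is $\kappa_{t,a}(\mathrm{Id}-\mathbf 1\mathbf 1^\top/K)$ with $\kappa_{t,a}>0$. If $\alpha>0$, then $\kappa_{t,a}$ does not depend on $a$.
\end{lemma}

\begin{proof}
Fix a label history and substitute it in \eqref{eq:recursion}. Then every $y$ is affine in $g$. The line follows this history when, at each of its times, the $K-1$ differences between the score of the prescribed label and the other scores are positive. At each time, the new Gaussians contribute to $h$ a vector that is nondegenerate on the hyperplane $\sum_jh_j\sum_D\nu_{D_j}=0$. This hyperplane does not contain $\mathbf 1$. So all the differences together form a nondegenerate Gaussian vector. Its orthant probability is positive and real-analytic in the mean. That probability and the first moments on the orthant are smooth in the parameters. This proves the claims about $F_t$, and hence the convergence of $\bar\Theta_t$ and $\psi_{t,a}$.

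The map $\psi_{t,a}$ commutes with permutations of the labels, and its coordinates sum to one. This gives its value at zero and the form of the derivative. Raising $s_j$ moves outward the faces of each orthant on which the last label is $j$. The Gaussian density is positive on those faces, so $\kappa_{t,a}>0$.

If $\alpha>0$, all limiting variances equal one. We claim that each limiting $\bar\nu_A$ is the proportion of the class of $A$ times a function of its label history. Likewise, each limiting $\bar\omega_{AD}$ is the product of the two class proportions times a function of the two histories. This holds at time $0$. Assume it before time $t$ and consider a row. For each column history $v$, let $\hat y_v=\sum_by_{(b,v)}$. By \eqref{eq:recursion} and \eqref{eq:field}, these sums determine the labels. They obey a recursion that does not involve $a$ and is driven by $\hat g_v=\sum_b\sqrt{q_b}\,g_{(b,v)}$. The residuals $y_{(b,v)}-q_b\hat y_v$ are fixed linear functions of the variables $\sqrt{q_b}\,g_{(b,v')}-q_b\hat g_{v'}$, which are centered and independent of $\hat g$. The claim follows at time $t$, and $\psi^\infty_{t,a}$ does not depend on $a$.
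\end{proof}

\subsection{The First $T$ Phases}
In this subsection, fix a constant $L$ and initial labels such that $\|x^0\|_\infty\le L/\sqrt n$ and every row group has size at least $n/(2K)$. All estimates are uniform over such labels. Our goal is the following lemma.

\begin{lemma}\label{lem:track}
There is $c_0>0$ such that, for every $\delta>0$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item During the first $T$ phases, all groups and cells have size at least $c_0n$.
\item For $1\le t\le T$ and every $a$, $\ \|\mathbf 1/K+x^t_a-\psi_{t,a}(s^t_a)\|_\infty\le n^\delta\eta_{t-1}$.
\item For every line $i$ on side $T+1$, the sum of its $W$-entries over each cell of time $T$ is at most $n^{1/2+\delta}$ in absolute value.
\end{enumerate}
\end{lemma}

We first turn the run into a protocol. We may assume that each phase has exactly $R$ steps, since steps after convergence change nothing. Stop the run after phase $T$, or earlier if a group or cell has size below $c_0n$ or a center has an entry larger than $n$ in absolute value. In the \emph{rounded run}, the entries of the centers are rounded to multiples of $n^{-10TR-2}$.

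\begin{lemma}\label{lem:round}
For any fixed $c_0>0$, with probability $1-o(1)$ the stopped run and the stopped rounded run have the same labels.
\end{lemma}

\begin{proof}
Choose $c_1>0$ small. With probability $1-o(1)$, we have $\|\mathbf X\|_{op}\le C\sqrt n$, and every line has fewer than $c_0n/2$ entries in $(-c_1,c_1)$. We work on this event. Let $\epsilon_r=n^{-10r}$. Suppose that step $r$ is the first at which some $|d_{ij}-d_{ij'}|$ with $j\ne j'$ is below $\epsilon_r$. Name the labels so that $i\notin J_j$. Since $\|c_j\|_2\le C$, some $l\in I_j$ has $|X_{il}-c_{jl}|\ge c_1/2$.

Fix $(r,i,l,j,j')$ and all entries other than $X_{il}$. Let $\mathcal S\subset[-n,n]$ be the set of values of $X_{il}$ for which all of the above happens. Moving a point of $\mathcal S$ by at most $\epsilon_{r-1}/n$ changes each distance by $O(\epsilon_{r-1}/n)$, so the labels before step $r$ do not change. On this range, $d_{ij}-d_{ij'}$ has derivative $2(X_{il}-c_{jl})/|I_j|$, which has constant sign and size at least $c/n$. Thus $\mathcal S$ meets any interval of length $\epsilon_{r-1}/n$ in measure $O(n\epsilon_r)$, and its total measure is $O(n^{-7})$.

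The density of $X_{il}$ is bounded, and there are $n^{2+o(1)}$ choices of indices. So with probability $1-o(1)$ all differences are at least $\epsilon_{TR}$. Rounding changes each distance by $O(\epsilon_{TR}/n)$.
\end{proof}

Let $S$ be a fixed set of $n^{o(1)}$ \emph{special} lines, whose entries we treat as auxiliary randomness. A protocol on the remaining submatrix can reproduce the rounded run exactly. It begins with two quadratic rounds, for the column classes and the row classes. Phase $t$ begins with a quadratic round for the cells of time $t-1$, which gives the sums of squares in every $d_{ij}$. The centers and the inner products with the rounded centers take $O(1)$ linear rounds per step, splitting each vector by class. After scaling, these queries are integer vectors with entries at most $\exp(n^{o(1)})$. Let $\QQ_S$ be the law $\QQ$ for this protocol. Under $\QQ_S$, the matrix $\mathbf X$ has its true law and the centers are computed from it. Only the $W$-sums in \eqref{eq:score} are replaced.

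\begin{lemma}\label{lem:gauss}
There is $c_0>0$ such that, for every $\delta>0$ and uniformly in $S$, the following hold outside a $\QQ_S$-negligible event. The run is not stopped early, statement 2 of Lemma \ref{lem:track} holds, and statement 3 holds for the lines $i\in S$.
\end{lemma}

\begin{proof}
Remove the special lines from all cells. Define the line sums and the empirical states $\Theta_t$ by
\[
y_{iD}=n^{-1/2}\sum_{l\in D}\widetilde W_{il},\qquad \nu_A=|A|/n,\qquad \omega_{AD}=n^{-1}\sum_{i\in A}y_{iD}.
\]
We prove by induction on $t\le T$ that, outside a negligible event, the run reaches time $t$ and
\begin{equation}\label{eq:induction}
\Theta_t-\bar\Theta_t\prec\eta_t,\qquad \|x^t\|_\infty\le C\eta_t,\qquad \#\{\text{irregular lines}\}\prec\sqrt n ,
\end{equation}
where irregular lines are defined in Step 1. This holds at time $0$, when no line is irregular. Assume it before time $t$. Since $\eta_{t-1}\le1/\lambda$, the earlier states are close to the reference states. By \eqref{eq:signal}, $\|s^{t'}\|_\infty\le C\eta_{t'}$ for $t'\le t$. Call a quantity \emph{known} if it is determined by $\mathbf X$ and the quadratic answers before phase $t$.

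\emph{Step 1: conditioning.} We use Gaussian conditioning as in \citet{bolthausen} and \citet{bayati}. The drift is known, so the earlier answers reveal exactly the corresponding sums of $\widetilde W$. Let $A$ be a cell of time $t-2$ and $D$ a cell of time $t-3$. The average of $y_{iD_j}-r_jy_{iD}$ over $i\in A$ is known from the column sums, and equals the middle term of \eqref{eq:recursion}. The deviations from this average are orthogonal to all earlier queries. Also,
\[
n^{-1}\langle\mathbf 1_{D_j}-r_j\mathbf 1_D,\ \mathbf 1_{D_{j'}}-r_{j'}\mathbf 1_D\rangle=\EE\,\xi_{D_j}\xi_{D_{j'}} .
\]
Hence, on an enlarged probability space, the $y_{iD_j}$ obey \eqref{eq:recursion} with new independent Gaussians for each row, except that the average of $\xi$ over $A$ is subtracted. That average is $O_\prec(n^{-1/2})$. Let $g_i$ collect all the Gaussians of line $i$, including its normalized sums from the first two rounds. On each side, the $g_i$ are independent standard Gaussian vectors, independent of $\mathbf X$. If the run stops, we complete them with new Gaussians.

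Compute $y^\circ_i$ and $h^\circ_i$ from \eqref{eq:recursion} and \eqref{eq:field}, using $g_i$, the empirical states and the actual history of $i$, without subtracting averages. Then $\max_i\|y^\circ_i\|_\infty\prec1$ and $\max_i\|y_i-y^\circ_i\|_\infty\prec n^{-1/2}$. The \emph{pure label} of $i$ is the maximizer of $s^t_{aj}+h^\circ_{ij}$. A line is \emph{irregular} once it has ended a phase with a label other than its pure label. All other nonspecial lines behave exactly as model lines.

\emph{Step 2: a uniform law of large numbers.} The values of $g$ that lead a model line to a given cell form a polyhedron $\mathcal P$ with boundedly many faces, in a space of bounded dimension. Such polyhedra have bounded VC dimension. By the inequality of \citet{vc}, empirical frequencies over such a family deviate from their means by more than $\epsilon$ with probability at most $n^Ce^{-cn\epsilon^2}$. Adding one face and integrating over the level sets of a coordinate of $g$, up to level $n^\delta$, gives
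\begin{equation}\label{eq:lln}
\sup_{\mathcal P}\Big\|\frac1n\sum_{i\in A_0}(1,g_i)\mathbf 1\{g_i\in\mathcal P\}-\nu_{A_0}\EE\big[(1,g)\mathbf 1\{g\in\mathcal P\}\big]\Big\|_\infty\prec n^{-1/2}.
\end{equation}
Being uniform, this applies to the polyhedra defined by the empirical states and signals. So the cells formed by the pure labels have normalized sizes within $O_\prec(n^{-1/2})$ of those given by $F_t$. By Lemma \ref{lem:recursion}, they are at least $2c_0$ if $c_0$ is small enough. The constants $C$ in the bounds on $x^t$ and $s^t$ do not depend on $c_0$, so this choice is not circular.

\emph{Step 3: the inner loop.} The actual score of a nonspecial row is
\[
s^t_{aj}+h^\circ_{ij}+e_{ij}+\Delta_{ij}(J).
\]
Averaging, rounding and the special lines contribute $O_\prec(n^{-1/2})$ to $e_{ij}$, uniformly in $i$. The drift contributes at most $Cn^{-1/2}\sum_l|\Xi_{il}|$. These last bounds are known, and their sum over $i$ is at most $n^{1/2+o(1)}$ by \eqref{eq:drift}.

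Let $J^{\rm old}$ be the row partition at the start of the phase. Let $J^*$ be the partition by pure labels, with special rows keeping their old labels. The pure labels are conditionally independent, and the rows of $\Gamma_j$ have norm at most $Cn$. By Hoeffding's inequality, each coordinate of $n^{-3/2}\Gamma_j\mathbf 1_{J^*_j}$ is within $O_\prec(n^{-1/2})$ of its conditional mean. The vector of conditional means is known and has bounded Euclidean norm. The same is true of $z(J^{\rm old})$. So, for any small $\delta'>0$, there are known numbers $\epsilon_i$ with $\sum_i\epsilon_i\le n^{1/2+2\delta'}$ such that, outside a negligible event,
\[
\max_j|e_{ij}|+Cz_i(J^{\rm old})+Cz_i(J^*)+n^{-1/2+\delta'}\le\epsilon_i\quad\text{for all nonspecial } i,
\]
where $C$ is the constant in \eqref{eq:centers}.

Call a row \emph{fragile} if the two largest values of $s^t_{aj}+h^\circ_{ij}$ differ by at most $2\epsilon_i$. Each difference of two such values is conditionally Gaussian, with variance bounded below. So the rows are fragile independently, with probabilities at most $C\epsilon_i$. By Chernoff's bound, at most $n^{1/2+3\delta'}$ are fragile, outside a negligible event.

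A nonspecial row that is not fragile receives its pure label in the first step. In a later step starting from $J$, it does so unless $|z_i(J)-z_i(J^*)|>n^{-1/2+\delta'/2}$. If $J$ differs from $J^*$ in $f=o(n)$ rows, then \eqref{eq:centers} allows at most $Cfn^{-\delta'}\le f/2$ such exceptions. The next partition thus differs from $J^*$ in at most $n^{1/2+3\delta'}+|S|+f/2$ rows. It follows that $f\le3n^{1/2+3\delta'}$ throughout the phase. So the run is not stopped, and the number of irregular lines remains $O_\prec(\sqrt n)$.

\emph{Step 4: closing the induction.} By \eqref{eq:lln}, Step 3 and the smoothness of $F_t$,
\begin{align*}
\Theta_t&=F_t(\Theta_0,\dots,\Theta_{t-1};s^1,\dots,s^t)+O_\prec(n^{-1/2})\\
&=F_t(\bar\Theta_0,\dots,\bar\Theta_{t-1};0,\dots,0,s^t)+O_\prec(\eta_{t-1}).
\end{align*}
Summing over the cells with a given class and last label gives statement 2. Since $\eta_{t-1}=\eta_t/\lambda$ and $\psi_{t,a}(0)=\mathbf 1/K$, we also obtain \eqref{eq:induction}.

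Finally, let $i\in S$ be on side $T+1$. Its $W$-entries are independent of the vectors $g_l$ on side $T$. Up to $O_\prec(\sqrt n)$ lines, each cell of time $T$ has the form $\{l\in A_0:g_l\in\mathcal P\}$. Given the $g_l$, there are only polynomially many such sets. Bernstein's inequality and a union bound show that all the corresponding sums are $O_\prec(\sqrt n)$. The remaining lines contribute $O_\prec(\sqrt n)$, because $\max_l|W_{il}|\prec1$.
\end{proof}

To return to the true law, we choose the special lines so that the leverages are small.

\begin{proof}[Proof of Lemma \ref{lem:track}]
By Lemma \ref{lem:round}, it suffices to consider the rounded run. Under $\PP$, its full-length query vectors do not depend on $S$. We claim that for every outcome and every line $i$, there is a set $S\ni i$ of size $n^{o(1)}$ for which $\max_e\tau'_e\le1/4$.

Form an integer matrix $A$ whose columns are the query vectors indexed by one side. Delete row $i$ of $A$ if $i$ is on that side. Then repeatedly delete a row whose leverage in the current column space exceeds $1/8$. The product of the nonzero eigenvalues of $A^\top A$ is always a positive integer, at most $\exp(n^{o(1)})$. Deleting a row of leverage $\tau<1$ keeps the rank and multiplies this product by $1-\tau$. Deleting a row of leverage one lowers the rank, which is at most $n^{o(1)}$. So there are at most $n^{o(1)}$ deletions. Do this on both sides, and let $S$ consist of the deleted lines. Each $\tau'_{il}$ is at most the sum of a row leverage and a column leverage, which proves the claim.

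For fixed $S\ni i$, consider the event that $\max_e\tau'_e\le1/4$ and a conclusion of Lemma \ref{lem:gauss} fails. It is determined by the answers and the special entries, so Lemma \ref{lem:compare} makes it negligible under $\PP$. A union bound over the $\exp(n^{o(1)})$ pairs $(S,i)$ completes the proof.
\end{proof}

\subsection{The Last Two Phases}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The condition imposed on the initial labels holds with probability arbitrarily close to one when $L$ is large. So we may use Lemma \ref{lem:track}, with $\delta$ so small that $n^\delta=o(\lambda)$ and $n^\delta=o(\eta_{T+1})$.

\emph{The signal in phase $T+1$.} If $\eta_t\to0$, then expanding \eqref{eq:signal} and using Lemmas \ref{lem:recursion} and \ref{lem:track} gives, inductively,
\[
s^{t+1}=K\lambda B\Pi_tx^t+o(\eta_{t+1}),\qquad x^t=\diag(\kappa_t)\,s^t+o(\eta_t),
\]
the second for $t\ge1$. Here we used that each row of $x^t$ sums to zero. The second relation is needed only if $\alpha>0$, and then $\diag(\kappa_t)$ is a positive multiple of the identity. Therefore
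\[
s^T=\eta_T\big(\gamma Y+o(1)\big),\qquad Y=B\Pi_{T-1}\cdots B\Pi_0\,\sqrt n\,x^0,
\]
for a constant $\gamma>0$. One more step gives
\begin{equation}\label{eq:last}
s^{T+1}=\eta_{T+1}\big(\Phi(Y)+o(1)\big).
\end{equation}
If $\alpha$ is not critical, $\Phi$ is the linear map $\Phi_0(Y)=K\gamma B\Pi_T\diag(\kappa_T)Y$. If $\alpha$ is critical, then $\eta_T=1$, and $\Phi(Y)$ is the value of $s^{T+1}/\lambda$ in \eqref{eq:signal} with the limiting proportions and with $\mathbf 1/K+x^T_a=\psi^\infty_{T,a}(\gamma Y_a)$. In both cases $\Phi$ is real-analytic, vanishes at zero, and has derivative $\Phi_0$ there.

\emph{The law of the winning labels.} Let $H=\{z\in\mathbb R^k:\sum_az_a/\beta_a=0\}$. Let $\mathcal H$ be the space of $k\times K$ matrices with columns in $H$ and rows summing to zero. The map $B\Pi_t$ has range $H$ and kernel spanned by $\mathbf 1$. No vector in $H$ has all coordinates positive. Hence $B\Pi_t$ and $B\Pi_T\diag(\kappa_T)$ are bijections of $H$, and $\Phi_0$ is a bijection of $\mathcal H$.

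By the central limit theorem, $\sqrt n\,x^0$ converges in law to the matrix with entries
\begin{equation}\label{eq:clt}
(\rho Kq_a)^{-1/2}\Big(\zeta_{aj}-\frac1K\sum_{j'}\zeta_{aj'}\Big),
\end{equation}
where the $\zeta_{aj}$ are independent standard Gaussians. So $Y$ converges to a nondegenerate Gaussian on $\mathcal H$. For $j\ne j'$, the analytic function $\Phi_{aj}-\Phi_{aj'}$ has nonzero derivative at zero, so it vanishes only on a null subset of $\mathcal H$. Define
\[
\pi_n(a)=\argmax_j\Phi(Y)_{aj},
\]
breaking ties by the smallest label. Then $\pi_n$ converges in law. Moreover, with probability arbitrarily close to one, each maximum exceeds the other entries in its row by a positive constant.

Suppose $K\ge k$. The matrix with entries $\beta_a(\mathbf 1\{a=j\}-1/k)$ for $j\le k$, and zero for $j>k$, lies in $\mathcal H$. Its row $a$ has a strict maximum at $j=a$. Near a small positive multiple of its preimage under $\Phi_0$, the rows of $\Phi$ have the same maximizers. Hence $P_K>0$. If $k=2$, the two rows of $\Phi$ are negative multiples of each other, because its columns lie in $H$. Their maximizers then differ, so $P_K=1$. This proves part 2.

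If $\alpha$ is not critical, $\Phi(Y)$ is a positive multiple of $B\Pi_T\cdots B\Pi_0\sqrt n\,x^0$. The centering in \eqref{eq:clt} does not affect the maximizers, and $\Pi_0\diag(q)^{-1}\Pi_0=\Pi_0$. This proves part 3.

\emph{Convergence.} Consider the first step of phase $T+1$. All groups have linear size. In \eqref{eq:score}, the noise term is $O(n^\delta)$ for every line by Lemma \ref{lem:track}, and $\Delta=O(1)$ by \eqref{eq:centers}. By \eqref{eq:last}, the signal favors $\pi_n(a)$ by order $\eta_{T+1}$. So every line of class $a$ on this side takes the label $\pi_n(a)$, and the labels outside the range of $\pi_n$ are discarded. The remaining groups have linear size, so the same comparison holds in the later steps of the phase.

From phase $T+2$ on, the groups on the opposite side are unions of classes. With probability tending to one, every line's $W$-sum over every class is at most $n^{1/2+\delta}$ in absolute value. The share of class $a$ is bounded below in group $\pi_n(a)$ and is zero in every other surviving group. So the signal favors $\pi_n(a)$ by order $\lambda$, while the other terms in \eqref{eq:score} are $O(n^\delta)$. By induction, every later step assigns $\pi_n(a)$ to all lines of class $a$. This proves part 1.
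\end{proof}

\section{Choosing the Number of Labels}\label{sec:labels}
By Theorem \ref{thm:main}, a run fails in the limit only when two biclusters choose the same label. No label is lost before phase $T+1$, and the labels lost in that phase are those that no bicluster chose. For $K=k$, an empty group therefore appears exactly when the run fails, which supports the restart rule of \citet{fraiman}. For $K>k$, empty groups appear in successful runs too, and they remove exactly the surplus labels.

\begin{proof}[Proof of Theorem \ref{thm:labels}]
For part 1, the maps $\pi_n$ of different runs are independent, since they depend only on the initial labels. With probability tending to one, every run ends with at most $k$ labels, and a run ends with exactly $k$ if and only if it recovers the biclusters.

For part 2, fix $a\ne b$. The vector $G_j$ is nondegenerate on $H$, and $H$ contains a vector whose coordinates $a$ and $b$ have opposite signs. So $G_j(a)$ and $G_j(b)$ have correlation $r<1$. After scaling both to unit variance, write $G_j(b)=rG_j(a)+\sqrt{1-r^2}\,\zeta_j$, with $\zeta$ standard Gaussian and independent of all the $G_j(a)$. As $K\to\infty$, in probability,
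\[
G_{\pi(a)}(b)=(r+o(1))\sqrt{2\log K},\qquad \max_jG_j(b)=(1+o(1))\sqrt{2\log K}.
\]
Hence $\PP(\pi(a)=\pi(b))\to0$. Now sum over the pairs $a,b$.

For part 3, all $\Pi_t$ are equal. The equation $\sum_a1/(\beta_a-x)=0$ has one root between each pair of consecutive $\beta_a$. For each root $x$, the vector $z_a=\beta_a/(\beta_a-x)$ lies in $H$ and satisfies $B\Pi_0z=(x/k)z$. These $k-1$ eigenvectors span $H$. The largest root lies in $(\beta_2,\beta_1)$, so its eigenvector $z$ has $z_1>0$ and $z_a<0$ for all $a\ge2$. As $\alpha\uparrow1/2$ we have $T\to\infty$. After a common rescaling, the $G_j$ then converge in law to $\zeta_jz$, with independent standard Gaussians $\zeta_j$. In the limit, class $1$ chooses the largest $\zeta_j$ and all other classes choose the smallest.

For part 4, match $\lfloor cn\rfloor$ random rows of $U_1$ with random rows of $U_2$. Reveal the column classes, the classes of the unmatched rows, and the unordered pairs. The orientations of the pairs are independent and uniform. For each pair, the two possible laws of its entries have Kullback--Leibler divergence $O(mn^{-2\alpha})=O(1)$, so any test errs with probability at least some $c'>0$. The pairs are independent. Allowing for relabeling, exact recovery thus has probability at most $k!\,(1-c')^{\lfloor cn\rfloor}$.
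\end{proof}

\section{Discussion}\label{sec:discussion}
We have described the limiting output of randomly started alternating $k$-means on Gaussian biclusters of reduced variance. To leading order, the algorithm compares mean squares. Each early phase multiplies the chance association between labels and classes by a factor of order $n^{1/2-\alpha}$, until each bicluster moves as a whole to one label. This explains how equal means are no obstacle, how groups become empty, and how the number of biclusters can be read from the output. We do not claim that other efficient methods fail at this scale. A spectral method applied to the squared entries would be the natural competitor.

The analysis has limits. It takes $k$ and $K$ fixed, assumes a common mean, and caps the inner loops. It does not cover initialization by separate $k$-means, which depends on the data. At the critical exponents, including $\alpha=0$, we prove recovery in one run for $k=2$ and recovery with restarts for all $k$, but we do not prove that $P_K\to1$ for $k\ge3$.

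Two further questions seem natural. One is how close to $n^{-1/2}$ the variance gap can be, which requires following a growing number of phases. The other is how the algorithm behaves when the means also differ. The centers then carry signal of their own and can no longer be treated as a perturbation.

\end{document}
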